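# Hyperbolic Maps and Eigenvalue-Constrained Faces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a map $\lambda$ from a Euclidean space into the chamber of a finite reflection group $W$ *hyperbolic* if it pulls $W$-invariant forms back to forms of the same degree. Examples are the eigenvalues of symmetric matrices, the roots of any hyperbolic polynomial, and the orbit maps of Cartan decompositions. For every $W$-invariant convex set $C$, closed or not, we determine all faces of $\lambda^{-1}(C)$. Each is the preimage of a face of $C$ under a hyperbolic map for the stabilizer of that face, defined on the null space of a Hessian. When the range of $\lambda$ meets the relative interior of $C$, as it does in the three examples, the exposed faces arise in the same way from exposed faces of $C$. If all faces of $C$ are exposed, or nice, or amenable, then so are all faces of $\lambda^{-1}(C)$; the converse holds when $\lambda$ has a linear section. No group need act on the domain of $\lambda$.

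## 1. INTRODUCTION

There are two ways to understand the faces of the positive semidefinite cone. One regards it as a set invariant under orthogonal similarity, and the other as the hyperbolicity cone of the determinant. The first view accommodates any symmetric convex constraint on the eigenvalues, but needs a group. The second needs no group, but its facial theory has concentrated on the constraint that the eigenvalues be nonnegative. We give a description of faces with neither restriction.

Let $\mathscr S(n)$ be the space of real symmetric $n\times n$ matrices, and let $\lambda(X)$ list the eigenvalues of $X$ in nonincreasing order. Suppose $C\subset\mathbf R^n$ is closed, convex, and permutation-invariant. After reordering, the stabilizer of an exposed face $E$ of $C$ consists of the permutations preserving certain blocks of indices. Lewis [13, Theorem 5.1] proved that conjugating $\operatorname{Diag}E$ by all orthogonal matrices with these blocks produces an exposed face of $\lambda^{-1}(C)$, that every exposed face is a rotation of one so produced, and that the block group is its stabilizer.

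Lewis left open the case of nonexposed faces and the extension to Lie algebras. Biliotti, Ghigi, and Heinzner [2] settled both for compact sets in polar representations (see also [21]). Shi [22] has extended their correspondence of faces to compact sets in representations of nontrivial copolarity. All of this work moves faces into a standard position by a group action.

Now let $p$ be a form of degree $n$ on a Euclidean space $V$, with $p(e)=1$, which is *hyperbolic*: for each $y$, the polynomial $t\mapsto p(te-y)$ has real roots $\lambda_1(y)\geqslant\cdots\geqslant\lambda_n(y)$. The sets $\lambda^{-1}(C)$ are again convex [4, 1]. For $C=\mathbf R^n_+$, Renegar [19] showed that all faces are exposed, and Lourenço, Roshchina, and Saunderson [17] proved the stronger property of amenability. We know of no description of the faces for general $p$ and $C$. One cannot be obtained by slicing matrix sets: there are hyperbolic polynomials no power of which has a definite determinantal representation [3], and a recent preprint [18] constructs a hyperbolicity cone that is not spectrahedral.

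The matrix case suggests a substitute for the missing group. Suppose $X=\operatorname{Diag}\lambda(X)$ and $\lambda_k(X)>\lambda_{k+1}(X)$. The Hessian of $\lambda_1+\cdots+\lambda_k$ at $X$ is the quadratic form
$$
Y\mapsto 2\sum_{i\leqslant k<j}\frac{Y_{ij}^2}{\lambda_i(X)-\lambda_j(X)} .
$$
Its null space consists of the block-diagonal matrices, and on that subspace the characteristic polynomial factors. We show that the characteristic polynomial of *every* hyperbolic polynomial factors on the analogous null space. These factorizations do the work of the block groups.

The argument applies to any finite reflection group $W$, and to any map $\lambda$ into its chamber that pulls invariant forms back to forms of the same degree. In this generality a factorization becomes a *splitting* $(L,\mu)$: a subspace $L$, and a map $\mu$ on $L$ that lifts $\lambda$ and is hyperbolic for a parabolic subgroup of $W$. Our main result (Theorem 5.1) says that, for any $W$-invariant convex set $C$, the faces of $\lambda^{-1}(C)$ are exactly the nonempty sets
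$$
F=\{y\in L\mid \mu(y)\in E\},
$$
where $E$ is a face of $C$ in standard position and $(L,\mu)$ is a maximal splitting for the stabilizer of $E$. If $\lambda(V)$ meets $\operatorname{ri}C$, the exposed faces are exactly those obtainable from an exposed $E$. The theorem also identifies the relative interior, affine hull, and stabilizer of each face. Theorem 5.4 then transfers exposedness, niceness, and amenability from $C$ to $\lambda^{-1}(C)$.

Section 6 recovers Lewis's description of the exposed faces and their stabilizers, the correspondence of [2] without compactness, and the results just quoted from [19, 17]. The nonpolar representations of [22] lie outside our framework.

## 2. REFLECTION GROUPS AND STANDARD FACES

Faces are nonempty throughout, and a convex set counts as an exposed face of itself. We use the following facts from [20, Section 18], which do not require closedness. The relative interiors of the faces of a convex set $C$ partition $C$. A face that meets the relative interior of a convex subset of $C$ contains that subset. Every face $E$ equals $C\cap\operatorname{aff}E$, and a face strictly contained in another has smaller dimension.

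The smallest face containing a point is thus the one having that point in its relative interior. Two exposed faces with a common point intersect in an exposed face (add the exposing vectors), so each point also lies in a smallest exposed face.

Let $W$ be a finite group generated by reflections of $\mathbf R^n$. It may have nonzero fixed vectors, and may be trivial. Fix a system $\Pi$ of unit simple roots, with reflections $s_\alpha z=z-2\langle\alpha,z\rangle\alpha$ and chamber
$$
\Gamma=\{z\mid\langle\alpha,z\rangle\geqslant0\text{ for all }\alpha\in\Pi\}.
$$
By [8, Section 1.12], each orbit $Wz$ meets $\Gamma$ in a single point $\bar z$, and $\bar z-z$ is a nonnegative combination of simple roots. Hence
$$
\langle u,v\rangle\leqslant\langle\bar u,\bar v\rangle\qquad\text{for all }u,v\in\mathbf R^n. \tag{2.1}
$$
The stabilizer of a point of $\Gamma$ is generated by the simple reflections fixing it. Averaging shows that the relative interior of a nonempty $W$-invariant convex set contains a fixed vector.

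For $J\subset\Pi$, the reflections $s_\alpha$ with $\alpha\in J$ generate a reflection group $W_J$, whose chamber is
$$
\Gamma_J=\{z\mid\langle\alpha,z\rangle\geqslant0\text{ for all }\alpha\in J\}.
$$
We call $z\in\Gamma$ *$J$-regular* if $\langle\alpha,z\rangle>0$ for all $\alpha\in\Pi\setminus J$. Such vectors form a relatively open subset of $\Gamma_J$, and their stabilizers lie in $W_J$. A vector has *type* $J$ if it is $J$-regular and orthogonal to $J$; its stabilizer is then $W_J$. Vectors of every type exist, since $\Pi$ is linearly independent.

**LEMMA 2.2 (Equality).** *Let $\omega$ have type $J$.*

(a) *If $z\in\Gamma_J$ and $\langle\omega,z\rangle=\langle\omega,\bar z\rangle$, then $z=\bar z$.*

(b) *If $a$ is $J$-regular, then $\langle v,a\rangle<\langle\omega,a\rangle$ for all $v\in W\omega\setminus\{\omega\}$.*

*Proof.* (a) For $\alpha\in\Pi\setminus J$, inequality (2.1) gives
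$$
\langle\omega,z\rangle\geqslant\langle\omega,s_\alpha z\rangle=\langle\omega,z\rangle-2\langle\alpha,\omega\rangle\langle\alpha,z\rangle .
$$
Thus $\langle\alpha,z\rangle\geqslant0$, and $z\in\Gamma$.

(b) The weak inequality is (2.1). Suppose $\langle w\omega,a\rangle=\langle\omega,a\rangle$, and choose $u\in W_J$ with $uw^{-1}a\in\Gamma_J$. By (a), $uw^{-1}a=a$. So $uw^{-1}\in W_J$, whence $w\in W_J$ and $w\omega=\omega$. ■

**DEFINITION 2.3.** Let $E$ be a face of a $W$-invariant convex set. Its *type* is $J=\{\alpha\in\Pi\mid s_\alpha E=E\}$. The face is *standard* if $\langle\alpha,\cdot\rangle>0$ on $\operatorname{ri}E$ for all $\alpha\in\Pi\setminus J$.

The next result adapts the stabilizer and exposing vector arguments of [13, Section 2].

**THEOREM 2.4 (Standard faces).** *Let $C$ be convex and $W$-invariant.*

(a) *Let $a\in C\cap\Gamma$, and let $E$ be the smallest face, or the smallest exposed face, containing $a$. If $J$ is the type of $E$, then $E$ is standard and $a$ is $J$-regular.*

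(b) *Let $E$ be standard of type $J$. Then $E\cap\Gamma_J\subset\Gamma$, the points of $\Gamma_J\cap\operatorname{ri}E$ are $J$-regular, and $\bar z\in W_Jz$ for all $z\in E$. The stabilizer of $E$ is $W_J$.*

(c) *An exposed standard face of type $J$ is exposed by a vector of type $J$.*

(d) *Each $W$-orbit of faces contains exactly one standard face.*

*Proof.* (a) Let $\alpha\in\Pi\setminus J$. A reflection fixing $a$ preserves $E$, so $\langle\alpha,a\rangle>0$. A reflection fixing a point of $\operatorname{ri}E$ also preserves $E$, so $\langle\alpha,\cdot\rangle$ has no zero on $\operatorname{ri}E$. Its sign there is therefore constant, and it is positive because $a\in\operatorname{cl}\operatorname{ri}E$.

(b) The first two claims follow from the definition. Since $E$ is $W_J$-invariant, $W_J$ moves any $z\in E$ into $E\cap\Gamma_J\subset\Gamma$, which proves the third. Now suppose $wE=E$, and choose $a\in\Gamma_J\cap\operatorname{ri}E$. Then $a=\overline{wa}=uwa$ for some $u\in W_J$. As $a$ is $J$-regular, $w\in W_J$.

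(c) Averaging an exposing vector over $W_J$ gives an exposing vector $\omega$ orthogonal to $J$. For $\alpha\in\Pi\setminus J$ and $z\in\operatorname{ri}E$, the point $s_\alpha z$ lies in $C\setminus E$. Hence
$$
0<\langle\omega,z-s_\alpha z\rangle=2\langle\alpha,\omega\rangle\langle\alpha,z\rangle,
$$
and so $\langle\alpha,\omega\rangle>0$.

(d) For existence, move a relative interior point into $\Gamma$ and apply (a). If $E$ and $wE$ are both standard, take $a\in\Gamma\cap\operatorname{ri}E$. By (b), $a=\overline{wa}\in wE$. Thus $E\subset wE$, and the dimensions force equality. ■

## 3. HYPERBOLIC MAPS

Let $V$ be a finite-dimensional Euclidean space. By a *form* we mean a real homogeneous polynomial; zero counts as a form of every degree.

**DEFINITION 3.1.** A map $\lambda:V\to\Gamma$ is *hyperbolic* (for $W$) if $f\circ\lambda$ is a form of degree $d$ whenever $f$ is a $W$-invariant form of degree $d$.

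The root map of a hyperbolic polynomial is hyperbolic for the permutation group $\mathscr P(n)$, since the elementary symmetric functions generate the invariants. We fix a hyperbolic map $\lambda$ from now on. Our main external tool is the following theorem of Helton and Vinnikov [7], as formulated in [15].

**THEOREM 3.2 (Ternary forms).** *Let $q(t,r,s)$ be a form of degree $N$, monic of degree $N$ in $t$, all of whose roots in $t$ are real for every real $r$ and $s$. Then $q(t,r,s)=\det(tI-rX-sY)$ for some $X,Y\in\mathscr S(N)$.*

For $c\in\Gamma$, define $\sigma_c(y)=\langle c,\lambda(y)\rangle$ and
$$
p_c(t,y)=\prod_{v\in Wc}\bigl(t-\langle v,\lambda(y)\rangle\bigr). \tag{3.3}
$$
By Definition 3.1, $p_c$ is a form on $\mathbf R\times V$. By (2.1), its largest root in $t$ is $\sigma_c(y)$. For any $x,y\in V$, Theorem 3.2 supplies symmetric matrices with
$$
p_c(t,rx+sy)=\det(tI-rX-sY). \tag{3.4}
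$$
Orbit polynomials like (3.3) are used in [11] to reduce questions about finite groups to real-rooted polynomials. The use of (3.4) to import matrix inequalities appears in [5]. The next proposition is a routine extension of the classical cases [4, 1, 10].

**PROPOSITION 3.5 (Convexity).** *Each $\sigma_c$ with $c\in\Gamma$ is sublinear. The map $\lambda$ is Lipschitz and positively homogeneous, and for $0\leqslant t\leqslant1$,*
$$
\lambda\bigl((1-t)x+ty\bigr)\in\operatorname{conv}W\bigl((1-t)\lambda(x)+t\lambda(y)\bigr).
$$

*Proof.* By (3.4), $\sigma_c(rx+sy)$ is the largest eigenvalue of $rX+sY$, so $\sigma_c$ is sublinear. Since $\Gamma$ spans $\mathbf R^n$, the two properties of $\lambda$ follow.

Put $z=\lambda((1-t)x+ty)$ and $u=(1-t)\lambda(x)+t\lambda(y)$. For any $c\in\mathbf R^n$,
$$
\langle c,z\rangle\leqslant\langle\bar c,z\rangle\leqslant\langle\bar c,u\rangle=\max_{w\in W}\langle c,wu\rangle .
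$$
By separation, $z\in\operatorname{conv}Wu$. ■

**PROPOSITION 3.6 (Preimages).** *Let $D$ be nonempty, convex, and $W$-invariant, and put $A=\lambda^{-1}(\operatorname{aff}D)$.*

(a) *The set $\lambda^{-1}(D)$ is convex, and $A$ is an affine subspace or empty.*

*If moreover $\lambda(x)\in\operatorname{ri}D$ for some $x$, then:*

(b) $\operatorname{aff}\lambda^{-1}(D)=A$ *and* $\operatorname{ri}\lambda^{-1}(D)=\lambda^{-1}(\operatorname{ri}D)$;

(c) *there is a $\rho>0$ such that, for all $y\in A$,*
$$
\operatorname{dist}\bigl(y,\lambda^{-1}(D)\bigr)\leqslant\rho^{-1}\|y-x\|\operatorname{dist}\bigl(\lambda(y),D\bigr).
$$

*Proof.* (a) Convexity follows from Proposition 3.5. The squared distance to $\operatorname{aff}D$ is an invariant polynomial of degree at most two. Thus $A$ is the zero set of a nonnegative polynomial of degree at most two, and such a set is affine or empty.

(b) The set $\lambda^{-1}(\operatorname{ri}D)$ is nonempty and relatively open in $A$. This gives the affine hull and one inclusion. Any $y\in\operatorname{ri}\lambda^{-1}(D)$ can be written as $(1-t)y'+tx$ with $\lambda(y')\in D$ and $0<t<1$. Then $(1-t)\lambda(y')+t\lambda(x)\in\operatorname{ri}D$, so $\lambda(y)\in\operatorname{ri}D$ by Proposition 3.5.

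(c) Choose $\rho$ so that $D$ contains the closed $\rho$-ball about $\lambda(x)$ in $\operatorname{aff}D$. We may assume $\lambda(y)\notin D$. Given $z\in D$, put $\delta=\|\lambda(y)-z\|$ and $t=\delta/(\delta+\rho)$. Then
$$
(1-t)\lambda(y)+t\lambda(x)=(1-t)z+t\Bigl[\lambda(x)+\frac\rho\delta\bigl(\lambda(y)-z\bigr)\Bigr]\in D .
$$
Hence $(1-t)y+tx$ lies in $\lambda^{-1}(D)$, and its distance from $y$ is at most $\delta\|y-x\|/\rho$. Take the infimum over $z$. ■

**LEMMA 3.7 (Multipliers).** *With $D$ and $A$ as above, suppose $\lambda(x)\in\operatorname{ri}D$. Let $h$ be an affine function on $A$ with $h\leqslant0$ on $\lambda^{-1}(D)$. Then there is an affine function $g$ on $\mathbf R^n$ with $g\leqslant0$ on $D$ and $h\leqslant g\circ\lambda$ on $A$.*

*Proof.* Choose a fixed vector $b\in\operatorname{ri}D$. The relative polar
$$
D^\circ=\{c\in\operatorname{aff}D-b\mid\langle c,z-b\rangle\leqslant1\text{ for all }z\in D\}
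$$
is compact, convex, and invariant. Put $\gamma(z)=\max_{c\in D^\circ}\langle c,z-b\rangle$. For $z\in\operatorname{aff}D$, we have $\gamma(z)<1$ exactly when $z\in\operatorname{ri}D$. For $z\in\Gamma$, (2.1) shows that the maximum is attained on $B=D^\circ\cap\Gamma$. So $\gamma\circ\lambda$ is finite and convex, by Proposition 3.5.

Since $\gamma(\lambda(x))<1$, every point of $A$ where $\gamma\circ\lambda\leqslant1$ is a limit of points of $\lambda^{-1}(D)$, and so satisfies $h\leqslant0$. The Lagrange multiplier theorem [20, Theorem 28.2] gives $\tau\geqslant0$ with $h\leqslant\tau(\gamma\circ\lambda-1)$ on $A$.

Thus the continuous function
$$
\Phi(c,y)=\tau\bigl(\langle c,\lambda(y)-b\rangle-1\bigr)-h(y)
$$
satisfies $\inf_{y\in A}\max_{c\in B}\Phi\geqslant0$. It is affine in $c$ and convex in $y$, and $B$ is compact and convex. The minimax theorem [20, Corollary 37.3.2] gives $\sup_c\inf_y\Phi\geqslant0$, and upper semicontinuity shows that the supremum is attained at some $c$. Take $g(z)=\tau(\langle c,z-b\rangle-1)$. ■

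## 4. A SPLITTING THEOREM

**DEFINITION 4.1.** A *splitting of type $J$* is a pair $S=(L,\mu)$, where $L$ is a subspace of $V$ and $\mu:L\to\Gamma_J$ is hyperbolic for $W_J$, such that

- $\overline{\mu(y)}=\lambda(y)$ for all $y\in L$, and
- $\mu(x)$ is $J$-regular for some $x\in L$.

Any such $x$ is a *base point*. The splitting is *maximal* if it is not the restriction of a splitting of type $J$ on a larger subspace.

Everything in Section 3 applies to $W_J$ and $\mu$. In particular $\mu$ is continuous, so $\mu=\lambda$ near each base point in $L$. For each $J$ we choose a vector $\omega$ of type $J$, and write $\sigma=\sigma_\omega$.

**THEOREM 4.2 (Splitting).** *Suppose $\lambda(x)$ is $J$-regular. Then $\sigma$ is analytic near $x$. Let the linear function $\ell$ be its derivative at $x$, and let $L$ be the null space of its Hessian there.*

(a) *There is a splitting $S(x,J)=(L,\mu)$ of type $J$ with base point $x$. Every splitting of type $J$ with base point $x$ is a restriction of it.*

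(b) *We have $\ell\leqslant\sigma$ on $V$. Moreover, $\ell(y)=\sigma(y)$ if and only if $y\in L$ and $\mu(y)=\lambda(y)$.*

*Proof. Step 1: a linear root on $L$.* By Lemma 2.2(b), the roots of $p_\omega(\cdot,x)$ can be listed as
$$
\sigma(x)=\xi_1>\xi_2\geqslant\cdots\geqslant\xi_N .
$$
The implicit function theorem shows that $\sigma$ is analytic near $x$.

Given $y\in V$, choose matrices as in (3.4) for $c=\omega$. After an orthogonal similarity, $X=\operatorname{Diag}\xi$. Since $\sigma(x+sy)$ is the largest eigenvalue of $X+sY$, the perturbation series for a simple eigenvalue [9, Chapter II] gives
$$
\ell(y)=Y_{11},\qquad \nabla^2\sigma(x)[y,y]=2\sum_{j>1}\frac{Y_{1j}^2}{\xi_1-\xi_j}. \tag{4.3}
$$
The Hessian is therefore positive semidefinite, and $y\in L$ exactly when the first coordinate vector is an eigenvector of $Y$.

The eigenvalues of $Y$ are the roots of $p_\omega(\cdot,y)$, the largest being $\sigma(y)$. Hence $\ell(y)\leqslant\sigma(y)$, and equality forces $y\in L$. By homogeneity $\ell(x)=\sigma(x)$, so $x\in L$.

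For every $y\in L$, the number $\ell(y)$ is a root of $p_\omega(\cdot,y)$. When $y$ is near $x$, the only root near $\xi_1$ is $\sigma(y)$. Thus $\ell=\sigma$ near $x$ in $L$.

*Step 2: invariants of $W_J$ become polynomials on $L$.* Let $g$ be a $W_J$-invariant polynomial. For $v=w\omega$, put $g_v(z)=g(w^{-1}z)$. This is well defined because $W_J$ is the stabilizer of $\omega$. The interpolating polynomial
$$
R(t,z)=\sum_{v\in W\omega}g_v(z)\prod_{v'\in W\omega\setminus\{v\}}\bigl(t-\langle v',z\rangle\bigr)
$$
is $W$-invariant in $z$, so $R(t,\lambda(y))$ is a polynomial in $(t,y)$. At $t=\langle\omega,z\rangle$, every term with $v\ne\omega$ vanishes. By Step 1, for $y$ near $x$ in $L$,
$$
R\bigl(\ell(y),\lambda(y)\bigr)=g\bigl(\lambda(y)\bigr)\,\frac{\partial p_\omega}{\partial t}\bigl(\ell(y),y\bigr).
$$
The last factor is a polynomial in $y$ that is nonzero at $x$. So $g\circ\lambda$ agrees near $x$ in $L$ with a rational function $\hat g$ on $L$.

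The coefficients of the monic polynomial
$$
\chi_g(t,y)=\prod_{w\in W}\bigl(t-g(w\lambda(y))\bigr)
$$
are polynomials in $y$. We have $\chi_g(\hat g(y),y)=0$ near $x$, and hence as an identity of rational functions on $L$. A real polynomial ring is integrally closed, so $\hat g$ is a polynomial.

The map $g\mapsto\hat g$ is linear. If $g$ is a form of degree $d$, then $\hat g(ry)=r^d\hat g(y)$ for $(r,y)$ near $(1,x)$, so $\hat g$ is also a form of degree $d$.

*Step 3: the map $\mu$.* Fix any $y\in L$. Since $\chi_g(\hat g(y),y)=0$ for every $g$, the vector space of $W_J$-invariant polynomials is the union of the subspaces
$$
\{g\mid\hat g(y)=g(w\lambda(y))\},\qquad w\in W.
$$
A real vector space is not a finite union of proper subspaces, so a single $w$ serves for all $g$. Let $\mu(y)$ be the point of $\Gamma_J$ in the orbit $W_Jw\lambda(y)$.

Then $\overline{\mu(y)}=\lambda(y)$, and $g\circ\mu=\hat g$ for every $W_J$-invariant $g$. Thus $\mu$ is hyperbolic for $W_J$. Invariant polynomials separate the orbits of a finite group, and $\hat g(x)=g(\lambda(x))$, so $\mu(x)=\lambda(x)$. Hence $(L,\mu)$ is a splitting with base point $x$.

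*Step 4: maximality.* Let $(L',\mu')$ be any splitting of type $J$ with base point $x$. The linear form $\langle\omega,\cdot\rangle$ is $W_J$-invariant, so $\langle\omega,\mu'(\cdot)\rangle$ is linear on $L'$. It agrees with $\sigma$ near $x$ in $L'$. So it equals $\ell$ on $L'$, and the Hessian form vanishes on $L'$. By semidefiniteness, $L'\subset L$.

For each $W_J$-invariant $g$, the polynomials $g\circ\mu'$ and $g\circ\mu$ agree near $x$ in $L'$, and hence throughout $L'$. Thus $\mu'=\mu$ on $L'$. This proves (a).

Taking $L'=L$ shows that $\ell=\langle\omega,\mu(\cdot)\rangle$ on $L$. Part (b) now follows from Step 1 and Lemma 2.2(a). ■

By (a), the splitting $S(x,J)$ does not depend on the choice of $\omega$.

**COROLLARY 4.4 (Maximal splittings).** *The maximal splittings of type $J$ are exactly the $S(x,J)$ with $\lambda(x)$ $J$-regular, and a maximal splitting $S$ equals $S(x,J)$ for each of its base points $x$. The derivative of $\sigma$ is the same linear function $\ell_S$ at all base points, and $\ell_S$ determines $S$.*

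*Proof.* A base point of a splitting is a base point of each extension, so the first sentence follows from Theorem 4.2(a).

Let $\ell$ be the derivative of $\sigma$ at one base point. By Theorem 4.2(b), the base points are exactly the points $y$ where $\lambda(y)$ is $J$-regular and $\ell(y)=\sigma(y)$. At each of them, the minorant $\ell$ touches the differentiable function $\sigma$, and so is its derivative. Finally, $\ell$ determines the base points, and hence $S$. ■

Fix a convex $W$-invariant set $C$, and write $K=\lambda^{-1}(C)$. For a standard face $E$ of $C$ and a maximal splitting $S=(L,\mu)$ of the same type, define
$$
F(E,S)=\{y\in L\mid\mu(y)\in E\}.
$$

**THEOREM 4.5 (Facial lifting).** *The maps $\mu$ and $\lambda$ agree on $F(E,S)$, and*
$$
F(E,S)=\{y\in V\mid\lambda(y)\in E,\ \ell_S(y)=\sigma(y)\}. \tag{4.6}
$$
*If nonempty, this set is a face of $K$, and it is exposed whenever $E$ is exposed.*

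*Proof.* Let $J$ be the type. If $\mu(y)\in E$, then $\mu(y)\in E\cap\Gamma_J\subset\Gamma$, so $\mu(y)=\lambda(y)$. Theorem 4.2(b) now gives (4.6). The set is convex by Proposition 3.6(a), applied to $\mu$.

Suppose $y=(1-t)y_1+ty_2$ lies in $F(E,S)$, where $y_1,y_2\in K$ and $0<t<1$. Put
$$
u=(1-t)\lambda(y_1)+t\lambda(y_2)\in C\cap\Gamma .
$$
By Proposition 3.5, $\lambda(y)$ is a convex combination, with positive weights, of certain points $wu$. These points lie in $C$, and hence in the face $E$. By Theorem 2.4(b), each of them lies in $W_Ju$.

This has two consequences. First, $u\in E$, so $\lambda(y_1)$ and $\lambda(y_2)$ lie in $E$. Second,
$$
\sigma(y)=\langle\omega,u\rangle=(1-t)\sigma(y_1)+t\sigma(y_2).
$$
The nonnegative function $\sigma-\ell_S$ vanishes at $y$, and therefore at $y_1$ and $y_2$. By (4.6), both points lie in $F(E,S)$, which is thus a face.

If $E$ is exposed, Theorem 2.4(c) lets us choose $\omega$ to expose it. Let $\beta=\max_C\langle\omega,\cdot\rangle$. For $y\in K$,
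$$
\beta-\ell_S(y)=\bigl[\beta-\langle\omega,\lambda(y)\rangle\bigr]+\bigl[\sigma(y)-\ell_S(y)\bigr].
$$
Both brackets are nonnegative, and they vanish together exactly on $F(E,S)$. ■

## 5. FACES OF EIGENVALUE-CONSTRAINED SETS

We now show that the lifting construction misses no face. Call a pair $(E,S)$ as in Theorem 4.5 *reduced* if $\mu(L)$ meets $\operatorname{ri}E$.

**THEOREM 5.1 (Faces).** *Let $\lambda:V\to\Gamma$ be hyperbolic, let $C$ be convex and $W$-invariant, and put $K=\lambda^{-1}(C)$. For a nonempty set $F\subset K$, the following are equivalent:*

(i) *$F$ is a face of $K$;*

(ii) *$F=F(E,S)$ for a standard face $E$ of $C$ and a maximal splitting $S=(L,\mu)$ of the same type;*

(iii) *for a standard face $E$ of $C$, of type $J$, a vector $\omega$ of type $J$, and a point $x$ with $\lambda(x)$ $J$-regular,*
$$
F=\{y\in V\mid\lambda(y)\in E,\ \sigma_\omega(y)=\langle\nabla\sigma_\omega(x),y\rangle\}.
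$$

*If $\lambda(V)$ meets $\operatorname{ri}C$, the equivalence also holds with "exposed face" in place of "face" throughout.*

*Each face $F$ comes from exactly one reduced pair $(E,S)$. For any $x\in\operatorname{ri}F$, this $E$ is the smallest face containing $\lambda(x)$, and $S=S(x,J)$, where $J$ is the type of $E$. For the reduced pair,*
$$
\operatorname{ri}F=\mu^{-1}(\operatorname{ri}E),\qquad\operatorname{aff}F=\mu^{-1}(\operatorname{aff}E), \tag{5.2}
$$
*and every $U\in\mathrm{GL}(V)$ with $\lambda\circ U=\lambda$ satisfies*
$$
UF=F\iff\ell_S\circ U=\ell_S. \tag{5.3}
$$

*Proof.* Corollary 4.4 and (4.6) give (ii) $\Leftrightarrow$ (iii), and Theorem 4.5 gives (ii) $\Rightarrow$ (i). This holds in both versions. For any reduced pair, (5.2) is Proposition 3.6(b) applied to $W_J$, $\mu$, and $E$.

(i) $\Rightarrow$ (ii), *for faces.* Choose $x\in\operatorname{ri}F$. Let $E$ be the smallest face containing $\lambda(x)$, and let $J$ be its type. By Theorem 2.4(a), $E$ is standard and $\lambda(x)$ is $J$-regular.

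For $S=S(x,J)$ we have $\mu(x)=\lambda(x)\in\operatorname{ri}E$, so $(E,S)$ is reduced. By (5.2), the face $F(E,S)$ contains $x$ in its relative interior. It therefore equals $F$.

(i) $\Rightarrow$ (ii), *for exposed faces.* Write $F=\{y\in K\mid h(y)=0\}$, where $h$ is affine and nonpositive on $K$. Since $\lambda(V)$ meets $\operatorname{ri}C$, Lemma 3.7 gives an affine function $g\leqslant0$ on $C$ with
$$
h(y)\leqslant g(\lambda(y))\qquad\text{whenever }\lambda(y)\in\operatorname{aff}C .
$$
Choose $x\in\operatorname{ri}F$. Then $g(\lambda(x))=0$. Let $E$ be the smallest *exposed* face containing $\lambda(x)$, and let $J$ be its type. The function $g$ vanishes on $E$, and hence on $\operatorname{aff}E$. By Theorem 2.4(a), $E$ is standard and $S=S(x,J)$ is defined.

The set $A=\mu^{-1}(\operatorname{aff}E)$ contains $x$, and is affine by Proposition 3.6(a). For $y$ near $x$ in $A$, we have $\lambda(y)=\mu(y)\in\operatorname{aff}E$, so $h(y)\leqslant0=h(x)$. An affine function with a local maximum is constant, so $h$ vanishes on $A$. Thus $F(E,S)\subset F$. Conversely, $F(E,S)$ is a face meeting $\operatorname{ri}F$, so it contains $F$.

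*Uniqueness.* Let $(E,S)$ be any reduced pair for $F$, of type $J$, and let $x\in\operatorname{ri}F$. By (5.2), $\lambda(x)=\mu(x)\in\operatorname{ri}E$, which determines $E$. By Theorem 2.4(b), $x$ is a base point, so $S=S(x,J)$.

*Stabilizers.* The pair $US=(UL,\mu\circ U^{-1})$ is a maximal splitting with $\ell_{US}=\ell_S\circ U^{-1}$, and $(E,US)$ is a reduced pair for $UF$. By uniqueness, $UF=F$ exactly when $US=S$. Corollary 4.4 gives (5.3). ■

Since $\operatorname{ri}C$ contains a fixed vector, the hypothesis for exposed faces holds whenever $\lambda(V)$ contains all fixed vectors of $W$. This is so for every hyperbolic polynomial, because $\lambda(te)=(t,\dots,t)$. It is also so when $\lambda$ has a *section*, meaning a linear map $\iota:\mathbf R^n\to V$ with $\lambda(\iota z)=\bar z$ for all $z$. For matrices, $\operatorname{Diag}$ is a section.

We next consider two further regularity properties (see [16]).

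- A face $E$ of $C$ is *nice* if every affine function on $\operatorname{aff}E$ that is nonpositive on $E$ has an affine extension that is nonpositive on $C$. For closed convex cones this is the usual condition $E^*=C^*+E^\perp$.
- It is *amenable* if on each bounded subset of $\operatorname{aff}E$ we have $\operatorname{dist}(\cdot,E)\leqslant\kappa\operatorname{dist}(\cdot,C)$ for some constant $\kappa$.

Our proof of amenability follows the strategy of [17], which is to describe the face by a system with a strictly feasible point. Here the reduced pair supplies that description.

**THEOREM 5.4 (Regularity).** *Let P be any one of the properties "exposed," "nice," and "amenable."*

(a) *If $(E,S)$ is reduced and $E$ has P, then $F(E,S)$ has P. In particular, if all faces of $C$ have P, then so do all faces of $K$.*

(b) *Suppose $\lambda$ has a section $\iota$. Let $E$ be standard of type $J$, and let $a\in\Gamma\cap\operatorname{ri}E$. If $F(E,S(\iota a,J))$ has P, then so does $E$. In particular, all faces of $K$ have P if and only if all faces of $C$ do.*

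*Proof.* We use the following form of the Hahn–Banach theorem. If an affine function on an affine subspace is majorized there by a finite convex function on the ambient space, then it has an affine extension with the same majorant.

(a) Write $F=F(E,S)$. Exposedness is covered by Theorem 4.5.

Suppose $E$ is amenable, and let $y$ range over a bounded subset of $\operatorname{aff}F=\mu^{-1}(\operatorname{aff}E)$. For suitable constants,
$$
\begin{aligned}
\operatorname{dist}(y,F)&\leqslant\kappa_1\operatorname{dist}(\mu(y),E)\leqslant\kappa_2\operatorname{dist}(\mu(y),C)\\
&=\kappa_2\operatorname{dist}(\lambda(y),C)\leqslant\kappa_3\operatorname{dist}(y,K).
\end{aligned}
$$
The four steps use, in order, Proposition 3.6(c) for $\mu$, the amenability of $E$, the invariance of $C$, and the Lipschitz continuity of $\lambda$.

Suppose $E$ is nice, and let $h$ be affine on $\operatorname{aff}F$ and nonpositive on $F$. Lemma 3.7 for $\mu$ gives an affine $g$, nonpositive on $E$, with $h\leqslant g\circ\mu$ on $\operatorname{aff}F$. By niceness we can arrange that $g\leqslant0$ on $C$ without changing $g$ on $\operatorname{aff}E$. Define
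$$
\phi(y)=\max_{w\in W}g\bigl(w\lambda(y)\bigr).
$$
This function differs by a constant from $\sigma_{\bar c}$, where $c$ is the gradient of $g$, so it is finite and convex. It is nonpositive on $K$ and majorizes $h$ on $\operatorname{aff}F$. The Hahn–Banach theorem gives the required extension of $h$.

(b) Write $S(\iota a,J)=(L,\mu)$, and let $F$ be the face in question. The map $\iota$ is injective. Sending $\iota z$ to the point of $\Gamma_J$ in $W_Jz$ defines a splitting on $\iota(\mathbf R^n)$ with base point $\iota a$. By Theorem 4.2(a), $\iota z\in L$ and $\mu(\iota z)\in W_Jz$ for all $z$. Hence $\iota^{-1}(F)=E$, while $\iota^{-1}(K)=C$.

If a linear function exposes $F$, its composition with $\iota$ therefore exposes $E$.

If $F$ is amenable, then for $z$ in a bounded subset of $\operatorname{aff}E$,
$$
\begin{aligned}
\operatorname{dist}(z,E)&=\operatorname{dist}(\mu(\iota z),E)\leqslant\kappa_1\operatorname{dist}(\iota z,F)\\
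&\leqslant\kappa_2\operatorname{dist}(\iota z,K)\leqslant\kappa_3\operatorname{dist}(z,C).
\end{aligned}
$$

Finally, suppose $F$ is nice, and let $g$ be affine on $\mathbf R^n$ and nonpositive on $E$. The function $y\mapsto\max_{w\in W_J}g(w\mu(y))$ is finite and convex on $L$, is nonpositive on $F$, and majorizes $g\circ\iota^{-1}$ on $\iota(\operatorname{aff}E)$. So $g\circ\iota^{-1}$ extends from $\iota(\operatorname{aff}E)$ to an affine function on $\operatorname{aff}F$ that is nonpositive on $F$. By niceness, this extends to an affine $h$ on $V$ that is nonpositive on $K$. Then $h\circ\iota$ agrees with $g$ on $\operatorname{aff}E$ and is nonpositive on $C$.

The last assertion follows from (a) and Theorem 2.4(d). ■

Neither of the extra hypotheses in these two theorems can simply be dropped.

**EXAMPLE 5.5.** Let $W$ be trivial, so that hyperbolic maps are just linear maps. Let $C\subset\mathbf R^2$ be the convex hull of two distinct unit discs, and let $a$ be an endpoint of a flat side. Then $\{a\}$ is a nonexposed face. Take $\lambda$ to be the inclusion of a line through $a$, translating $C$ as needed.

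If the line contains the flat side, then $a$ is exposed in $K$ but does not arise from any exposed face of $C$. If the line meets the interior of $C$, then all faces of $K$ are exposed, although not all faces of $C$ are.

**COROLLARY 5.6 (Chains).** *A strictly increasing chain of faces of $K$ has at most $n+1$ members, whatever the dimension of $V$.*

*Proof.* Let $F'\subsetneq F$ be faces whose reduced pairs involve $E'$ and $E$. For $x\in\operatorname{ri}F'$, (5.2) gives $\lambda(x)\in E\setminus\operatorname{ri}E$. Since $\lambda(x)\in\operatorname{ri}E'$, we have $E'\subsetneq E$, and so $\dim E'<\dim E$. ■

**COROLLARY 5.7 (Extreme points).** *Suppose $\lambda$ vanishes only at the origin. If $\lambda(x)$ is an extreme (exposed) point of $C$, then $x$ is an extreme (exposed) point of $K$.*

*Proof.* The smallest face $F$ containing $x$ has $E=\{\lambda(x)\}$ in its reduced pair, so $F$ is affine by (5.2). The positive definite quadratic form $\|\lambda(\cdot)\|^2$ is constant on $F$, so $F=\{x\}$. If $E$ is exposed, apply Theorem 4.5. ■

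## 6. EXAMPLES

We first recover the descriptions that use a group. Consider either of the following settings.

- $V=\mathscr S(n)$, the group $G$ consists of the orthogonal similarities, and $\mathbf R^n$ is identified with the diagonal matrices.
- $V=\mathfrak p$ for a Cartan decomposition $\mathfrak k\oplus\mathfrak p$ of a real semisimple Lie algebra, $G$ is the connected group generated by $\operatorname{ad}\mathfrak k$, and $\mathbf R^n$ is a maximal abelian subspace of $\mathfrak p$, with Weyl group $W$.

In both, let $\lambda(y)$ be the unique point of $Gy\cap\Gamma$. Every $W$-invariant form is the restriction of a $G$-invariant form (Chevalley's theorem; see [6, Chapter II]). So $\lambda$ is hyperbolic, and the inclusion of $\mathbf R^n$ is a section.

We also use the inequality $\langle x,y\rangle\leqslant\langle\lambda(x),\lambda(y)\rangle$. Equality holds exactly when $x=U\lambda(x)$ and $y=U\lambda(y)$ for a common $U\in G$ [12, 14].

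**COROLLARY 6.1 (Matrices and Cartan decompositions).** *In these settings, let $C$ be any convex $W$-invariant set. The faces of $K$ are the sets $UG_\omega E$, where $U\in G$, the face $E$ of $C$ is standard, and $G_\omega$ is the stabilizer of a vector $\omega$ of the same type.*

*This face has stabilizer $UG_\omega U^{-1}$ in $G$, and it is exposed, nice, or amenable exactly when $E$ is. The $G$-orbits of faces of $K$ correspond bijectively to the $W$-orbits of faces of $C$.*

*Proof.* Let $x=Ua$ with $a$ $J$-regular. The linear function $\langle U\omega,\cdot\rangle$ minorizes $\sigma$ and touches it at $x$, so it equals $\ell_S$ for $S=S(x,J)$. By (4.6) and the equality condition,
$$
F(E,S)=UG_\omega(E\cap\Gamma)=UG_\omega E .
$$
The second equality holds because $E=W_J(E\cap\Gamma)$ and elements of $W_J$ are induced by elements of $G_\omega$.

The pair $(E,S)$ is reduced, since this face contains $Ua'$ for every $a'\in\Gamma\cap\operatorname{ri}E$. Now apply Theorems 5.1, 5.4, and 2.4(d). ■

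For matrices, $G_\omega$ is given by the block-diagonal orthogonal matrices. The corollary thus contains the equivalence (i) $\Leftrightarrow$ (ii) and the stabilizer formula of [13, Theorem 5.1]. For compact $C$, the face correspondence and its compatibility with exposedness are the results of [2].

Next let $\lambda$ be the root map of an arbitrary hyperbolic polynomial $p$. A type now amounts to a division of $\{1,\dots,n\}$ into consecutive blocks, of sizes $n_1,\dots,n_m$. The invariants of $W_J$ are generated by the elementary symmetric functions of the separate blocks. A splitting is therefore a subspace $L$ together with a factorization
$$
p(te-y)=p_1(t,y)\cdots p_m(t,y)\qquad(t\in\mathbf R,\ y\in L).
$$
Here $p_j$ is a form of degree $n_j$, monic of degree $n_j$ in $t$, and at some point of $L$ all roots of each $p_j$ exceed all roots of $p_{j+1}$. The map $\mu$ lists the roots factor by factor. Theorems 5.1 and 5.4 give the following.

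**COROLLARY 6.2 (Hyperbolic polynomials).** *Let $C$ be convex and permutation-invariant. The (exposed) faces of $\lambda^{-1}(C)$ are the nonempty sets*
$$
\bigl\{y\in L\bigm|\bigl(\text{roots of }p_1(\cdot,y),\ \dots,\ \text{roots of }p_m(\cdot,y)\bigr)\in E\bigr\},
$$
*where $E$ is a standard (exposed) face of $C$, and the factorization is a maximal one whose degrees are the block sizes of $E$. If all faces of $C$ are exposed, or nice, or amenable, then so are all faces of $\lambda^{-1}(C)$.*

The faces of the orthant have all three properties, so the case $C=\mathbf R^n_+$ gives the results of [19, 17] quoted in the introduction.

When $p$ has few factorizations, the faces must be small. Recall that $p$ is *strictly* hyperbolic if the entries of $\lambda(y)$ are distinct for all $y\notin\mathbf Re$.

**COROLLARY 6.3 (Strict hyperbolicity).** *Let $p$ be strictly hyperbolic of degree $n\geqslant2$, and let $C$ be convex and permutation-invariant. A proper face of $K$ either has dimension at most one, or is the intersection of $K$ with a level set of the linear function $\lambda_1+\cdots+\lambda_n$.*

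*Proof.* Let $F$ be a proper face, let $(E,S)$ be its reduced pair, of type $J$, and let $x\in\operatorname{ri}F$. Write $\mathbf 1=(1,\dots,1)$.

If $J=\Pi$, then $S=(V,\lambda)$ and $\operatorname{aff}E$ is permutation-invariant. So $\operatorname{aff}E$ lies in $\mathbf R\mathbf 1$, or is a hyperplane orthogonal to $\mathbf 1$, or is $\mathbf R^n$. By (5.2), these cases give $F\subset\mathbf Re$, a level set, and $F=K$, respectively.

Suppose $J\ne\Pi$. Since $\sigma(x+te)$ is affine in $t$, we have $e\in L$. The continuous function $\mu_1-\mu_n$ is positive at $x$. It is negative at $-x$, where the roots of each factor change sign. If $\dim L\geqslant3$, then $L\setminus\mathbf Re$ is connected, so this function vanishes at some point outside $\mathbf Re$. This contradicts strictness, so $\dim L\leqslant2$.

If $\dim F=2$, then $\operatorname{aff}F=L$. Let $\theta$ be the mean of the entries of $\lambda(x)$. By (5.2), $\theta\mathbf 1=\mu(\theta e)$ lies in $C\cap\operatorname{aff}E=E$. This vector is the average of all permutations of $\lambda(x)$, so they all lie in $E$. But $s_\alpha\lambda(x)\notin E$ for $\alpha\notin J$, because $E$ is standard. ■

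Our last example allows noncrystallographic groups, and forms with no symmetry.

**EXAMPLE 6.4.** Let $W$ be the dihedral group of order $2d$, with $d\geqslant2$, acting on $\mathbf R^2=\mathbf C$. Its invariants are generated by $|z|^2$ and $\operatorname{Re}z^d$. Take any form $f$ of degree $d$ on $V$ with $|f(y)|\leqslant\|y\|^d$. Define $\lambda(0)=0$ and otherwise
$$
\lambda(y)=\|y\|\exp(i\theta),\qquad\text{where }0\leqslant\theta\leqslant\pi/d\ \text{ and }\ \cos d\theta=f(y)/\|y\|^d .
$$
The two generators pull back to $\|y\|^2$ and $f$, so $\lambda$ is hyperbolic. Let $C$ be compact, convex, and $W$-invariant, with nonempty interior. Then *every proper face of $\lambda^{-1}(C)$ is a Euclidean ball*, possibly of dimension zero.

To see this, take the reduced pair $(E,S)$ of a proper face $F$, and note that $\|\mu(y)\|=\|y\|$ on $L$. The face $E$ is a point or a segment in the boundary of $C$. Its type is not $\Pi$, since an invariant face contains the interior point $0$.

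If the type is empty, then $\mu$ is a linear isometric embedding, so $F$ is a point or a compact segment. If the type is a single root, then $E$ is symmetric about the mirror $\mathbf R\omega$, which meets the boundary of $C$ in only two points. Hence
$$
E=\{z\mid\langle\omega,z\rangle=\beta,\ |z|\leqslant r\}
$$
for some $\beta$ and $r$, and $F=\{y\in L\mid\ell_S(y)=\beta,\ \|y\|\leqslant r\}$ is a ball.
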